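\documentclass[prl,aps,superscriptaddress]{revtex4}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[colorlinks,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\innerp}[2]{\langle#1|#2\rangle}
\newcommand{\poly}{\mbox{poly}}

\begin{document}

\title{A simple proof of quantum speedup for generative machine learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Generative models are one of the few settings in machine learning where a quantum advantage follows from standard complexity assumptions. Gao, Zhang and Duan introduced a quantum generative model and showed that their algorithm for training and inference runs in polynomial time on instances that encode universal quantum computation. The hard part of their proof is to bound the energy gaps of a sequence of parent Hamiltonians. Here, we obtain these bounds from one local identity and one telescoping sum. The argument never computes the Hamiltonian, diagonalizes nothing, and uses no perturbation theory. For a circuit of $T$ gates it improves their bound from $\Omega(T^{-14})$ to $1/(9T^2)$, and it extends from one component of the gradient to all components. We also give short proofs of their two theorems on representational power.
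\end{abstract}

\maketitle

A generative model is useful when it can represent complicated distributions and when training and inference are affordable. Gao, Zhang and Duan \cite{gzd} showed that quantum mechanics can help in both respects. Their quantum generative model (QGM) includes the classical factor graphs, goes beyond them unless the polynomial hierarchy collapses, and comes with a quantum algorithm for training and inference. Their main result, Theorem 3, says that this algorithm is efficient on certain instances that no classical algorithm can solve efficiently, unless quantum computers can be simulated classically.

The proof in Ref.~\cite{gzd} encodes the history state of a quantum circuit \cite{ksv,ot} in a tensor network. It embeds the network in a QGM by measurement-based computation, calculates the terms of the parent Hamiltonian, and bounds the gap with two rounds of perturbation theory \cite{kkr}. Sharper spectral estimates, of order $T^{-2}$, are known for the standard Feynman--Kitaev Hamiltonian \cite{adiabatic,bc,cln,dooley}. They restrict to legal clock states, rotate the circuit away, and analyze the resulting tridiagonal matrices. To use them here one would also have to compare that Hamiltonian with the ones the algorithm builds. Circuits can be encoded without a clock in injective tensor networks \cite{abn,mt}, but this requires fault tolerance, and the gap bound of Ref.~\cite{abn} is exponentially small in the depth.

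In this paper, we prove Theorem 3 by a direct argument that needs none of these tools. We also reprove Theorems 1 and 2, keeping the numbering of Ref.~\cite{gzd}. The model, the algorithm and the choice of a history state are taken from that paper, but none of its lemmas is used.

The intuition is as follows. The tensor network grows by one block of qubits per gate. Once all later blocks are projected onto zero, a single term of the parent Hamiltonian determines the state of the first $s$ blocks from that of the first $s-1$. A vector of low energy obeys each of these $T$ rules approximately, and the errors simply add. It is therefore close to a multiple of the history state.

We first recall the models. A factor graph defines a distribution on binary variables that is proportional to a product of non-negative functions, called factors. Some variables may be hidden and summed over. It has constant degree if each factor has $O(1)$ arguments and each variable occurs in $O(1)$ factors. A QGM consists of a graph $G$ and an invertible $2\times2$ matrix $M_v$ for each vertex. Applying these matrices to the graph state gives, up to normalization,
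\begin{equation}
\ket{Q}=\sum_{x}\ \prod_{uv\in G}(-1)^{x_ux_v}\ \bigotimes_v M_v\ket{x_v}.
\label{eq:Q}
\end{equation}
Its distribution is obtained by measuring a chosen set of visible qubits in the computational basis. The other qubits are hidden. Conditioning some qubits on values $z$ gives $\ket{Q(z)}=(I\otimes\bra{z})\ket{Q}$. We write $h$ for the Hadamard matrix and $\sigma_S(x)=(-1)^{\sum_{i\in S}x_i}$. Note that conditioning a vertex with $M_v=h$ on $0$ just sums over its bit $x_v$.

\begin{theorem}
\emph{The distribution of any constant-degree factor graph can be represented to arbitrary precision by a QGM whose size is linear in that of the factor graph.}
\end{theorem}

\textbf{Proof of Theorem 1}: By continuity we may assume that all factors are positive. Take a vertex with $M_v=I$ for each variable. For each factor $f$, write the Fourier expansion $\log f=\sum_S g_S\sigma_S$. For each nonempty $S$, add a hidden vertex joined to $S$, with matrix $\mathrm{diag}(e^{g_S/2},e^{-g_S/2})\,h$. Given $x$, this matrix acts on $\ket{+}$ or $\ket{-}$ according to the sign $\sigma_S(x)$, so the vertex contributes the squared norm $e^{g_S\sigma_S(x)}$. The product over $S$ is proportional to $f$. \qed

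The converse of Theorem 1 fails, even if the classical model may use conditioning:

\begin{theorem}
\emph{Suppose that the polynomial hierarchy does not collapse. Then there are polynomial-size QGMs, with distributions $q_n$, such that for any $\gamma<1$ no family of polynomial-size factor graphs has conditional distributions satisfying $|p_n(x|z)-q_n(x)|\le\gamma q_n(x)$ for all $x$.}
\end{theorem}

Reference \cite{gzd} proves this for $\gamma<1/2$ by approximate counting. Our proof, in the Supplementary Material, uses only which probabilities vanish.

We now turn to training and inference. Let $\langle O\rangle_z$ be the expectation value of $O$ in the normalized state $\ket{Q(z)}$. Inference asks for a conditional probability $q(x|z)=\langle\,\ket{x}\bra{x}\,\rangle_z$. Training asks for derivatives of the Kullback--Leibler (KL) divergence, which for a single data point $z$ is $D=\log\innerp{Q}{Q}-\log\innerp{Q(z)}{Q(z)}$. If $\theta$ is a parameter of $M_i$, then $\partial_\theta\ket{Q}=N\ket{Q}$ with $N=(\partial_\theta M_i)M_i^{-1}$. Put $O_1=N+N^\dag$ and $O_2=\ket{z_i}\bra{z_i}N+\mathrm{H.c.}$ Then
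\begin{equation}
\partial_\theta D=\langle O_1\rangle_\emptyset-
\begin{cases}
\langle O_1\rangle_z, & i\text{ hidden},\\
\langle O_2\rangle_{z\setminus z_i}\big/\langle\,\ket{z_i}\bra{z_i}\,\rangle_{z\setminus z_i}, & i\text{ visible}.
\end{cases}
\label{eq:grad}
\end{equation}

Both tasks thus reduce to preparing conditioned states. The algorithm of Ref.~\cite{gzd}, which builds on Refs.~\cite{stv,mw}, starts from a tensor network for $\ket{Q(z)}$. The network has $n$ ordered tensors, each with one physical qubit, and has constant degree and bond dimension. As in Ref.~\cite{gzd}, it is supplied with the instance. The algorithm has four steps:

\begin{description}
\item \textbf{Step 1:} For $j=0,\dots,n$, keep the first $j$ tensors and set the indices on all cut edges to $0$. Replace each removed tensor by an isolated qubit in the state $\ket{0}$. Call the resulting normalized state $\ket{Q_j}$.

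\item \textbf{Step 2:} Form the parent Hamiltonian $H_j=\sum_v\Pi_v$ of this network \cite{peps}. To define $\Pi_v$, contract a group of tensors around $v$, with all possible values on its outgoing edges, and project onto the orthogonal complement of the vectors obtained. Thus $H_j\ket{Q_j}=0$. The algorithm leaves the choice of groups open. We take the ball of radius $4$ around each tensor.

\item \textbf{Step 3:} Start from $\ket{Q_0}=\ket{0}^{\otimes n}$. To pass from $\ket{Q_{j-1}}$ to $\ket{Q_j}$, use phase estimation to test alternately whether $H_j$ and $H_{j-1}$ have energy zero. Stop when the test for $H_j$ succeeds.

\item \textbf{Step 4:} Measure the desired observable on $\ket{Q_n}$, and average over repeated runs.
\end{description}

The runtime is polynomial if each $H_j$ has a unique ground state and if the gaps $\Delta_j$ and overlaps $\eta_j=|\innerp{Q_j}{Q_{j-1}}|^2$ are at least $1/\poly(n)$. In the Supplementary Material we verify these conditions for instances that encode an arbitrary quantum circuit. This gives the main theorem:

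\begin{theorem}
\emph{There are instances of computing a conditional probability and of computing the gradient of the KL divergence such that, for every additive error $\epsilon=1/\poly(n)\le 1/20$: (i) the algorithm above solves them in polynomial time; (ii) no classical algorithm solves them in polynomial time, unless classical computers can efficiently simulate universal quantum computation.}
\end{theorem}

In summary, the speedup of the QGM follows from one property of the tensor network: a clock qubit that reads zero switches off its gate, whatever the boundary conditions. This property yields both the uniqueness of the ground state and the gap, with no separate treatment of illegal clock states, wrong inputs or boundary terms.

\clearpage
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\begin{center}
\textbf{\large Supplementary Material}
\end{center}

We first show how to insert an arbitrary local function into the amplitude of a QGM, and use this to prove Theorem 2. We then bound the runtime of the algorithm and prove Theorem 3. As in Ref.~\cite{gzd}, the hard gradient instance is a derivative with respect to one parameter of a hidden qubit. The last section goes further and shows that the algorithm computes the whole gradient.

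\section{Local functions in the state $\ket{Q}$}

The following lemma uses the known Fourier decomposition into phase gadgets \cite{fourier}, with one extra bit to allow zeros.

\begin{lemma}\label{lem:gadget}
\emph{Let $\alpha$ be any complex function of the bits of $k$ vertices. One can add $2^{k+1}$ vertices with unitary matrices such that conditioning them on $0$ multiplies each summand of Eq.~(\ref{eq:Q}) by $\alpha$, up to a nonzero constant.}
\end{lemma}

\begin{proof}
Take an integer $\lambda>\max|\alpha|$ and put $\beta(0,x)=\alpha(x)+\lambda$ and $\beta(1,x)=-\lambda$. Add a vertex with bit $x_0$ and matrix $h$. Since $\sum_{x_0}\beta(x_0,x)=\alpha(x)$, it suffices to produce $\beta$. This function has no zeros, so we can choose its logarithms and expand them as $\sum_Sg_S\sigma_S$. Then
\begin{equation}
\beta=e^{g_\emptyset}\prod_{S\ne\emptyset}(\cosh g_S+\sigma_S\sinh g_S).
\end{equation}
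A vertex joined to $S$ and conditioned on $0$ contributes $m_0+\sigma_Sm_1$, where $(m_0,m_1)$ is the first row of its matrix. Choose a unitary whose first row is proportional to the nonzero vector $(\cosh g_S,\sinh g_S)$.
\end{proof}

We apply the lemma only to a fixed finite list of functions with algebraic values. The matrices then also come from a fixed finite list with algebraic entries, so all our instances can be written down in polynomial time.

\section{Proof of Theorem 2}

The idea of comparing supports comes from Refs.~\cite{fghp,fujii}, and the use of isolation in this context goes back to Ref.~\cite{to}. We need two classical results. The Valiant--Vazirani theorem \cite{vv} gives a randomized polynomial-time map on Boolean formulas that preserves unsatisfiability and sends a satisfiable formula of length $n$ to a uniquely satisfiable one with probability $\Omega(1/n)$. Yap's theorem \cite{yap} states that $\mathsf{coNP}\subseteq\mathsf{NP}/\poly$ collapses the polynomial hierarchy to its third level.

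The only property of the factor graph that we use is that a polynomial-size circuit can decide whether a factor vanishes. This holds for efficiently computable factors, and for factors of constant degree with arbitrary non-negative real values.

\begin{proof}
Let $\#\varphi$ be the number of satisfying assignments of the formula encoded by $\varphi\in\{0,1\}^n$. For $w\in\{0,1\}^n$, let $R(\varphi,w,0)$ indicate that $w=0$, and let $R(\varphi,w,1)$ indicate that $w$ is a satisfying assignment padded with zeros. Then
\begin{equation}
\sum_{w,d}(-1)^dR(\varphi,w,d)=1-\#\varphi .
\end{equation}
Take a polynomial-size circuit for $R$ with bounded fan-in and fan-out. Start with an isolated vertex for each wire, with matrix $I$ on the bits of $\varphi$ and $h$ elsewhere. By Lemma \ref{lem:gadget}, insert the sign $(-1)^d$ and the indicators that each gate is evaluated correctly and that the output is $1$. Make all qubits visible. The resulting QGM satisfies $q_n(\varphi,0\cdots0)\propto(1-\#\varphi)^2$.

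An approximation $p_n(\cdot|z)$ with $\gamma<1$ has the same support as $q_n$. Membership in the support of a factor graph has a short witness, namely values of the hidden variables at which no factor vanishes. Hence $L=\{\varphi:\#\varphi\ne1\}$ is in $\mathsf{NP}/\poly$.

Now apply the Valiant--Vazirani map $O(n^2)$ times independently, so that a satisfiable formula has all its images in $L$ with probability below $2^{-n}$. By the union bound, one choice of random bits works for every formula of length $n$, and we take it as advice. A formula is then unsatisfiable exactly when all its images lie in $L$. So $\mathsf{coNP}\subseteq\mathsf{NP}/\poly$, and the hierarchy collapses.
\end{proof}

\section{Runtime of training and inference}

For completeness we include the analysis of Step 3, which is due to Refs.~\cite{mw,stv}.

\begin{lemma}\label{lem:time}
\emph{Suppose that each $H_j$ has a unique ground state, with $\Delta_j\ge\Delta$ and $\eta_j\ge\eta$. Then the algorithm estimates a bounded one-qubit observable to error $\epsilon$ in time $\poly(n,1/\Delta,1/\eta,1/\epsilon)$.}
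\end{lemma}

\begin{proof}
With exact tests, the state during stage $j$ stays in the span of $\ket{Q_{j-1}}$ and $\ket{Q_j}$. The first test succeeds with probability $\eta_j$, and each later pair of tests with probability $2\eta_j(1-\eta_j)$. The probability of failure after $\ell$ pairs is $(1-\eta_j)[1-2\eta_j(1-\eta_j)]^\ell\le1/(2\ell\eta)$, so $\ell=O(n/(\eta\epsilon))$ suffices. Phase estimation on a local Hamiltonian implements each test to error $\delta$ in time $\poly(n,1/\Delta,1/\delta)$ \cite{lloyd}. Take $\delta=O(\epsilon/(n\ell))$ and average over $O(1/\epsilon^2)$ runs.
\end{proof}

\section{Proof of Theorem 3}

Fix a finite universal set of two-qubit gates with algebraic entries, containing the identity and SWAP. Consider a circuit with input $\ket{0\cdots0}$ whose last gate acts on the answer qubit, and let $p$ be the probability that the answer is $1$. As in Ref.~\cite{ot}, after each gate we swap its two qubits with fresh ones and continue on those. We swap the answer last. Every qubit now meets at most three gates, and the final gate, say the $r$th, is the only one that meets the qubit $o$ holding the answer. Append $r-1$ identity gates on fresh qubits. Call the resulting gates $U_1,\dots,U_T$, where $T=2r-1$, and call their qubits data qubits.

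First, we write the history state as a product. Add clock qubits $c_1,\dots,c_T$ and define
\begin{equation}
A_s=\ket{1}\bra{0}_{c_s}\otimes\ket{1}\bra{1}_{c_{s-1}}\otimes U_s,\qquad
W_s=\ket{0}\bra{0}_{c_s}+A_s,\qquad
\ket{\Psi_t}=W_t\cdots W_1\ket{0\cdots0},
\end{equation}
omitting the factor on $c_{s-1}$ when $s=1$. Note that $\|W_s\|=\sqrt2$. Let the block $B_s$ consist of $c_s$ and the data qubits first used by $U_s$. Let $E_s$ project all blocks after $B_s$ onto zero. Thus $E_T=I$, $E_0=\ket{0\cdots0}\bra{0\cdots0}$, and $E_s$ and $W_s$ act on disjoint qubits. Since $A_{u+1}$ vanishes unless $c_u=1$, induction on $t$ gives
\begin{equation}
W_t\cdots W_{s+1}E_s=\sum_{u=s}^{t}A_u\cdots A_{s+1}E_s,\qquad\text{so}\qquad
\|W_t\cdots W_{s+1}E_s\|\le\sqrt{t-s+1}.
\label{eq:norm}
\end{equation}
The bound holds because the summands are contractions whose ranges have different clock values. The case $s=0$ shows that $\ket{\Psi_T}$ is the history state
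\begin{equation}
\ket{\Psi_T}=\sum_{u=0}^T\ket{1^u0^{T-u}}\otimes U_u\cdots U_1\ket{0\cdots0}.
\label{eq:history}
\end{equation}

Second, we obtain both the tensor network and the QGM by expanding in Pauli operators. If $U_s$ acts on $q$ and $q'$, put
\begin{equation}
k_s=(e_s,a_{sq},b_{sq},a_{sq'},b_{sq'})\in\{0,1\}^5,\qquad
P(k_s)=Z^{e_s}_{c_{s-1}}\,X_q^{a_{sq}}Z_q^{b_{sq}}\,X_{q'}^{a_{sq'}}Z_{q'}^{b_{sq'}},
\end{equation}
omitting $e_1$. There are coefficients $\alpha_s$ such that
\begin{equation}
W_s=\sum_{c,k_s}\alpha_s(c,k_s)\,\ket{c}\bra{0}_{c_s}\otimes P(k_s),\qquad
\alpha_s(0,k_s)=\delta_{k_s,0}.
\label{eq:pauli}
\end{equation}
Hence $\ket{\Psi_T}$ is the sum, over all the $k_s$, of the tensor product of the one-qubit vectors
\begin{align}
&\sum_c\alpha_s(c,k_s)(-1)^{c\,e_{s+1}}\ket{c} &&\text{at } c_s,\label{eq:clock}\\
&\prod_sX^{a_{sq}}Z^{b_{sq}}\ket{0}
=\frac{1}{\sqrt2}\sum_{w}(-1)^{\sum_{u<s}a_{uq}b_{sq}+w\sum_sa_{sq}}\;h\ket{w} &&\text{at a data qubit } q.\label{eq:data}
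\end{align}
Here $e_{T+1}=0$, and the product runs over the gates that meet $q$, with later gates on the left. These vectors are our tensors. The index $(a_{sq},b_{sq})$ joins $c_s$ to $q$, and $e_s$ joins $c_s$ to $c_{s-1}$. The degree and the bond dimension are at most $4$.

Apart from the factors $\alpha_s$, this expression already has the form of Eq.~(\ref{eq:Q}). Take a vertex with matrix $I$ for each clock qubit, and a vertex with matrix $h$ for each data qubit and each bit of each $k_s$. The products of two bits in the exponents specify the edges. Insert each $\alpha_s$ by Lemma \ref{lem:gadget}, and let $z$ assign $0$ to all vertices other than the clock and data qubits. This gives a QGM of size $O(T)$ and constant degree, with unitary matrices, such that $\ket{Q(z)}\propto\ket{\Psi_T}$.

Third, we identify the states of Step 1. Order the tensors block by block, with $c_s$ last in $B_s$. Suppose that a truncation keeps exactly $t$ clock tensors. Every bit of $k_u$ lies on an edge at $c_u$, so the truncation sets $k_u=0$ for all $u>t$. What remains is the network of the shorter circuit $U_1,\dots,U_t$, together with isolated tensors $\ket{0}$. Each stage of the algorithm therefore either leaves the state unchanged or passes from $\ket{\Psi_{t-1}}$ to $\ket{\Psi_t}$. Since $E_{t-1}\ket{\Psi_t}=\ket{\Psi_{t-1}}$, the overlap in the latter case is
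\begin{equation}
\eta=\frac{\|\Psi_{t-1}\|^2}{\|\Psi_t\|^2}\ge\frac{1}{\|W_t\|^2}=\frac12 .
\label{eq:overlap}
\end{equation}

Finally, we bound the gaps. An isolated tensor contributes only the term $\ket{1}\bra{1}$ on its own qubit. So it suffices to treat the parent Hamiltonian $H$ of the full network, for an arbitrary circuit with at most three gates per qubit. We need just one fact about its terms.

\begin{lemma}\label{lem:local}
\emph{If $\Pi_{c_s}\ket{\chi}=0$, then $E_s\ket{\chi}=W_sE_{s-1}\ket{\chi}$.}
\end{lemma}

\begin{proof}
By linearity, take $\ket{\chi}$ to be a contraction of the ball around $c_s$, with fixed values on its outgoing edges, times any vector on the other qubits. Let $S$ be the set of qubits on which $W_s$ acts. They lie within distance $1$ of $c_s$, so the ball contains $c_u$ whenever $P(k_u)$ involves a qubit of $S$. For each such $u>s$, the projector $E_s$ sets $c_u=0$, and Eq.~(\ref{eq:pauli}) then forces $k_u=0$. Thus in $E_s\ket{\chi}$ no later gate acts on $S$. The index $k_s$ is summed inside the ball and occurs only in the tensors of $S$. Hence
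\begin{equation}
E_s\ket{\chi}=\sum_{c,k_s}\alpha_s(c,k_s)\ket{c}_{c_s}\otimes P(k_s)\ket{\xi}=W_s\big(\ket{0}_{c_s}\otimes\ket{\xi}\big)
\end{equation}
for a vector $\ket{\xi}$ independent of $c$ and $k_s$. The data qubits of $B_s$ are zero in $\ket{\xi}$, because no earlier gate meets them. Projecting $B_s$ onto zero and using $\alpha_s(0,k_s)=\delta_{k_s,0}$ gives $E_{s-1}\ket{\chi}=\ket{0}_{c_s}\otimes\ket{\xi}$.
\end{proof}

The rest imitates the usual proof of the Poincar\'e inequality on a path.

\begin{lemma}\label{lem:gap}
\emph{The state $\ket{\Psi_T}$ is the unique ground state of $H$, and the gap is at least $1/(9T^2)$.}
\end{lemma}

\begin{proof}
Put $F_s=E_s-W_sE_{s-1}$. Then $\|F_s\|\le3$ and $F_s=E_sF_s$, and Lemma \ref{lem:local} says that $F_s=F_s\Pi_{c_s}$. For any vector $\ket{\psi}$, the following sum telescopes:
\begin{equation}
\sum_{s=1}^TW_T\cdots W_{s+1}F_s\ket{\psi}=\ket{\psi}-\innerp{0\cdots0}{\psi}\,\ket{\Psi_T}.
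\label{eq:telescope}
\end{equation}
If $\ket{\psi}$ is a unit vector orthogonal to $\ket{\Psi_T}$, the right side has norm at least $1$. By Eq.~(\ref{eq:norm}) and the Cauchy--Schwarz inequality,
\begin{equation}
1\le3\sqrt T\sum_{s=1}^T\big\|\Pi_{c_s}\ket{\psi}\big\|\le3T\sqrt{\bra{\psi}H\ket{\psi}} .
\end{equation}
Since $H\ket{\Psi_T}=0$, this proves both claims.
\end{proof}

We can now prove Theorem 3:

\begin{proof}
The qubit $o$ is $0$ in the first $r$ terms of Eq.~(\ref{eq:history}), and it is $1$ with probability $p$ in each of the other $r$ terms. Our inference instance is therefore
\begin{equation}
q(o=1|z)=p/2 .
\end{equation}
For the training instance, let the clock and data qubits be hidden, and let $z$ be the only data point. Take $M_o(\theta)=\mathrm{diag}(1,e^{\theta/2})\,h$ at $\theta=0$, so that $O_1=\ket{1}\bra{1}_o$. The vertex $o$ is not isolated and all matrices are unitary, so its reduced state in $\ket{Q}$ is $I/2$. The first term of Eq.~(\ref{eq:grad}) is thus the constant $1/2$, and
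\begin{equation}
\partial_\theta D=\frac12-\langle O_1\rangle_z=\frac{1-p}{2}.
\end{equation}
(The constant need not be measured, although the next section shows that Steps 1--4 can also do that.)

By Eq.~(\ref{eq:overlap}) and Lemma \ref{lem:gap}, every stage has a unique ground state, with $\eta_j\ge1/2$ and $\Delta_j\ge1/(9T^2)$. Since $n=\Theta(T)$, Lemma \ref{lem:time} gives (i). A classical algorithm for either instance would estimate the acceptance probability $p$ of an arbitrary quantum circuit to error $2\epsilon\le1/10$. It would thereby simulate every bounded-error quantum computation, which gives (ii).
\end{proof}

\section{Computing the whole gradient}

Let the parameters now be the real and imaginary parts of all matrix entries. The operators $O_1$ and $O_2$ are bounded, because our matrices are unitary. By Eq.~(\ref{eq:grad}), it remains to prepare the states in which one conditioned vertex, or all of them, are left unconditioned, and to bound the denominator. We call such vertices released.

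Each conditioned vertex belongs to one gate $s$, either as a bit of $k_s$ or as part of the construction of $\alpha_s$. Releasing some vertices of gate $s$ replaces $\alpha_s(c,k_s)$ by a function $\alpha_s(c,y,k_s)$ of the new physical bits $y$. This function comes from a fixed finite list and agrees with the old one at $y=0$. Attach each released qubit to $c_s$ by an identity tensor, and place it in $B_s$ before $c_s$.

Define $W_s$ by Eq.~(\ref{eq:pauli}) with $(c,y)$ in place of $c$. The condition $\alpha_s(0,k_s)=\delta_{k_s,0}$ still holds, and $\|W_s\|=O(1)$. The truncations are again networks of shorter circuits, and Eq.~(\ref{eq:overlap}) gives $\eta=\Omega(1)$. The proof of Lemma \ref{lem:local} is unchanged, since the released qubits it needs lie within distance $3$ of $c_s$.

Suppose that one vertex is released. Only one operator $W_d$ changes. Applying Eq.~(\ref{eq:norm}) to the gates before and after it gives $\|W_T\cdots W_{s+1}E_s\|=O(T)$, so Eq.~(\ref{eq:telescope}) gives a unique ground state and a gap $\Omega(T^{-3})$. The state has squared norm $O(T^2)$, and its part with $y=0$ has squared norm $T+1$. The denominator in Eq.~(\ref{eq:grad}) is therefore $\Omega(1/T)$.

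Suppose that all vertices are released, so that the state is $\ket{Q}$. Let $K_v$ be the stabilizer $X_v\prod_{u\sim v}Z_u$ of the graph state, conjugated by the unitary $\bigotimes_uM_u$. The bit $x_v$ enters Eq.~(\ref{eq:Q}) only through $(-1)^{x_v\sum_{u\sim v}x_u}M_v\ket{x_v}$. The ball around $v$ contains these factors, the qubits $u\sim v$, and the network edges that carry the bits involved. (The longest path needed runs from some $a_{tq}$ through $c_t$, $q$ and $c_s$ to $b_{sq}$.) Hence $K_v$ fixes every contraction of the ball, which means that $\Pi_v\ge(I-K_v)/2$. The projectors $(I-K_v)/2$ commute and their common kernel is spanned by $\ket{Q}$. So the ground state is unique and the gap is at least $1$.

By Lemma \ref{lem:time}, the algorithm computes every component of the gradient of our instances to additive error $1/\poly(n)$ in polynomial time.

\end{document}
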